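# Limits of Inlining and Equivalence for Answer Set Programs with External Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX-programs are answer set programs whose rule bodies may query external sources. Two programs are $\langle\mathcal H,\mathcal B\rangle$-equivalent if they have the same answer sets in every ordinary context with head atoms from $\mathcal H$ and body atoms from $\mathcal B$. Redl (2018) used inlining to argue that this relation does not change when contexts may also apply external atoms to $\mathcal B$. We show that the claim fails for two Horn programs over two atoms, and we determine exactly when it holds. For finite ground programs under the FLP-semantics, we characterize equivalence with respect to any set of permitted body literals. The obstacle is a lower bound on inlining. Each external atom has a set of *critical* inputs, empty exactly if the atom is convex, which every context-independent inlining must place in rule heads. An encoding with three auxiliary atoms attains this bound. We then classify the resulting equivalence notions. Every library of external literals that is closed under renaming of atoms is as strong as finitely many cardinality atoms. If libraries are also closed under fixing inputs, the notions form one infinite chain. Equivalence of ordinary programs remains $\Pi^p_2$-complete for every library closed under renaming. Without this closure, a polynomial-time library makes it $\Pi^p_3$-complete and forces distinguishing contexts of exponential size.

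## 1 Introduction

HEX-programs add *external atoms* to answer set programming (ASP). An external atom is true or false depending on some atoms of the program, its inputs, and this dependence may be nonmonotonic and recursive. Redl (2018) showed how to compile external atoms into ordinary disjunctive rules, a technique called *inlining*.

One application of inlining concerns program equivalence. Woltran (2008) compares programs under all added programs, or *contexts*, whose head atoms come from a set $\mathcal H$ and whose body atoms come from a set $\mathcal B$. He characterizes this relation by $\langle\mathcal H,\mathcal B\rangle$-models. Redl lifts the characterization in two steps. First the compared programs may contain external atoms, and then the contexts may contain them too. The second step asserts that the same models characterize the new relation. Redl also asks what happens if inputs get an alphabet of their own, or if only certain kinds of sources are permitted.

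In this paper we show that **the second step is false, and we find the exact boundary of its validity**. Its proof inlines the context without putting inputs into rule heads. We prove that no context-independent encoding can do this for a non-convex external atom. A context that reads its inputs through such an atom can therefore be stronger than every ordinary context over the same alphabets.

This opens a range of equivalence notions, one for each *library* of sources that contexts may use. We give a **classification of these notions for libraries closed under renaming of atoms**, and we show that dropping this assumption can raise the complexity by one level. All results concern finite ground programs, finite alphabets and the FLP-semantics.

The **main contributions** are

1. **a counterexample and a corrected characterization**, which covers every library and answers both of Redl's questions;
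2. **a tight lower bound on the atoms that a context-independent inlining must put into rule heads**;
3. **a finite basis theorem and an infinite hierarchy** for libraries closed under renaming; and
4. **complexity bounds**, including $\Pi^p_3$-completeness for a polynomial-time library.

Section 2 fixes notation. The remaining sections are as follows.

- Section 3 gives the counterexample, the characterization, and the exact condition under which external atoms add no power to contexts.
- Section 4 proves the lower bound on inlining and gives a matching encoding.
- Section 5 classifies libraries.
- Section 6 treats complexity and the size of distinguishing contexts.
- Section 7 discusses related work and concludes.
- Appendix A contains the proofs.

## 2 Preliminaries

We fix a countably infinite set of ground atoms. An *assignment* is a finite set of atoms, those that are true.

**HEX-Programs.** An *external atom* $e$ has a finite set $\mathit{in}(e)$ of inputs and a truth value under each assignment $Y$ that depends only on $Y\cap\mathit{in}(e)$. Atoms may be nullary predicates, so every Boolean function on finitely many atoms is an external atom. A *literal* is an ordinary or external atom, possibly preceded by $\mathit{not}$, which reverses its value.

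A *program* is a finite set of rules $a_1\vee\dots\vee a_k\leftarrow \ell_1,\dots,\ell_m$ with ordinary atoms $a_i$ and literals $\ell_j$. It is *ordinary* if it has no external atoms. An ordinary program is *normal* if $k\le1$ in all rules, and *Horn* if it is normal and has no negation. We write $H(P)$ for the set of head atoms of $P$.

The *FLP-reduct* $fP^Y$ consists of the rules of $P$ whose bodies are true under $Y$ (Faber et al. 2011). Let
$$M_P(Y)=\{X\subsetneq Y\mid X\models fP^Y\}.$$
Then $Y$ is an *answer set*, written $Y\in\mathcal{AS}(P)$, if $Y\models P$ and $M_P(Y)=\emptyset$. Two facts follow directly from the definitions.

- **(F1)** If $Y\models P$, and $X\subseteq Y$ contains $Y\cap H(fP^Y)$, then $X\models fP^Y$. In particular, every atom of an answer set occurs in a head of the reduct.
- **(F2)** If $R$ is ordinary, $a\notin H(R)$, $X\subseteq Y$ and $X\models fR^Y$, then $X\setminus\{a\}\models fR^Y$.

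**Support Sets.** A pair $S=(S^+,S^-)$ of disjoint sets of inputs *matches* $Y$ if $S^+\subseteq Y$ and $S^-\cap Y=\emptyset$. A set $\mathcal S$ of such pairs is a *complete family of support sets* for a literal $\ell$ if $\ell$ is true exactly under the assignments that some $S\in\mathcal S$ matches.

**Convexity.** A *dip* of a literal $\ell$ is a triple $Z\subsetneq X\subsetneq Y$ of assignments such that $\ell$ is true under $Z$ and $Y$ but false under $X$. Intersecting a dip with $\mathit{in}(\ell)$ gives another dip. A literal without dips is *convex*. Monotone literals and ordinary literals are convex.

**Equivalence.** Throughout, $\mathcal H$ and $\mathcal B$ are finite sets of atoms. For a set $E$ of literals, an *$\langle\mathcal H,E\rangle$-context* is a program with head atoms in $\mathcal H$ and body literals in $E$. We write $P\equiv_{\mathcal H,E}Q$ if $\mathcal{AS}(P\cup R)=\mathcal{AS}(Q\cup R)$ for all such contexts $R$.

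A *library* is a set $L$ of external literals. We write $\equiv^L_{\langle\mathcal H,\mathcal B\rangle}$ for $\equiv_{\mathcal H,E}$, where $E$ consists of the ordinary literals over $\mathcal B$ and all $\ell\in L$ with $\mathit{in}(\ell)\subseteq\mathcal B$. The empty library gives Woltran's relation $\equiv_{\langle\mathcal H,\mathcal B\rangle}$. The library of all external literals gives Redl's relation $\equiv^e_{\langle\mathcal H,\mathcal B\rangle}$.

Following Woltran, a model $Y$ of $P$ is *$\mathcal H$-total* if no $X\in M_P(Y)$ has $X\cap\mathcal H=Y\cap\mathcal H$. By (F1), such a model is a subset of $\mathcal H\cup H(P)$.

## 3 Equivalence under Contexts with External Atoms

### 3.1 Observations

The last proposition in Section 5.2 of Redl (2018) states that $P\equiv^e_{\langle\mathcal H,\mathcal B\rangle}Q$ holds iff $P$ and $Q$ have the same $\langle\mathcal H,\mathcal B\rangle$-models. This would make $\equiv^e_{\langle\mathcal H,\mathcal B\rangle}$ equal to $\equiv_{\langle\mathcal H,\mathcal B\rangle}$.

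**Example 1.** Let $\mathcal H=\{h\}$, $\mathcal B=\{a,h\}$, and
$$P=\{a\leftarrow h\},\qquad Q=\{a\leftarrow h;\ h\leftarrow a\}.$$
These programs agree in every ordinary context $R$ with $a\notin H(R)$. An answer set of $P\cup R$ that contains $a$ also contains $h$ by (F1), so every answer set of $P\cup R$ is one of $Q\cup R$. Conversely, let $Y\in\mathcal{AS}(Q\cup R)$ and suppose $X\in M_{P\cup R}(Y)$. Then $X$ must violate $h\leftarrow a$, and (F2) gives $X\setminus\{a\}\in M_{Q\cup R}(Y)$, a contradiction. Accordingly, both programs have the $\langle\mathcal H,\mathcal B\rangle$-models $(\emptyset,\emptyset)$, $(\emptyset,\{a,h\})$ and $(\{a,h\},\{a,h\})$.

Now let $R=\{h\leftarrow\&\mathit{aOrNotB}[h,a]()\}$, where the external atom is true iff $h$ is true or $a$ is false. For $Y=\{a,h\}$ we have $M_Q(Y)=\{\emptyset\}$ and $M_P(Y)=\{\emptyset,\{a\}\}$. The rule of $R$ is violated by $\emptyset$ and satisfied by $\{a\}$. Hence $Y$ is an answer set of $Q\cup R$ but not of $P\cup R$, and $P\not\equiv^e_{\langle\mathcal H,\mathcal B\rangle}Q$.

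The faulty step is the renaming lemma of the same section. It adds a rule $q(a)\leftarrow a$ and lets the external atom read the copy. A smaller model of the reduct may keep the copy while dropping the original. For $Q\cup R$, the set $\{q(a)\}$ is such a model, and the answer set is lost.

### 3.2 Characterizing Equivalence

The repair is to let the order on the models of a reduct depend on the permitted literals.

**Definition 1.** Fix $\mathcal H$ and $E$. For $X,Z\subseteq Y$, let $X\preceq_Y Z$ if $X\cap\mathcal H\subseteq Z$ and every literal of $E$ that is true under both $Y$ and $Z$ is true under $X$.

This is a preorder. If $E$ consists of the ordinary literals over $\mathcal B$, it is Woltran's order: $X\cap\mathcal H\subseteq Z$ and $Z\cap\mathcal B\subseteq X$.

**Theorem 1.** *For programs $P,Q$ and any set $E$ of literals, $P\equiv_{\mathcal H,E}Q$ holds iff*

1. *$P$ and $Q$ have the same $\mathcal H$-total models, and*
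2. *for each such model $Y$, every $X\in M_P(Y)$ has a $Z\in M_Q(Y)$ with $X\preceq_Y Z$, and likewise with $P$ and $Q$ exchanged.*

The theorem covers a separate input alphabet and restricted kinds of sources.

**Corollary 1.** *Let $E$ consist of the ordinary literals over $\mathcal B$ and of external literals with inputs in a finite set $\mathcal I$. Then $X\preceq_YZ$ holds iff $X\cap\mathcal H\subseteq Z$, $Z\cap\mathcal B\subseteq X$, and*

- *(a) $X\cap\mathcal I\in\{Y\cap\mathcal I,\ Z\cap\mathcal I\}$, if all such external literals are permitted;*
- *(b) $Z\cap\mathcal I\subseteq X$, if exactly the monotone ones or exactly the convex ones are permitted.*

Case (a) with $\mathcal I=\mathcal B$ is the correct characterization of $\equiv^e_{\langle\mathcal H,\mathcal B\rangle}$. Case (b) says that monotone and convex sources yield $\equiv_{\langle\mathcal H,\mathcal B\cup\mathcal I\rangle}$.

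### 3.3 When External Atoms Add No Power

**Definition 2.** An atom $a$ is *critical* for a literal $\ell$ if $\ell$ has a dip of the form $(Z,Z\cup\{a\},Y)$.

Critical atoms are inputs of $\ell$. In Example 1, $a$ is critical and $h$ is not.

**Lemma 1.** *If $(Z,X,Y)$ is a dip of $\ell$, then $X\setminus Z$ contains a critical atom. Hence $\ell$ is convex iff it has no critical atom.*

The next lemma turns a triple of assignments into a pair of programs. It is used for several of our lower bounds.

**Lemma 2.** *Let $Z\subsetneq X\subsetneq Y$ with $Z\cap\mathcal H=X\cap\mathcal H\ne Y\cap\mathcal H$. There are Horn programs $P,Q$ over $Y\cup\mathcal H$ whose models within $Y$ are $Z,X,Y$ and $Z,Y$, respectively, such that for every $E$ we have $P\equiv_{\mathcal H,E}Q$ iff $(Z,X,Y)$ is not a dip of any literal in $E$.*

**Theorem 2.** *The relations $\equiv^L_{\langle\mathcal H,\mathcal B\rangle}$ and $\equiv_{\langle\mathcal H,\mathcal B\rangle}$ coincide iff no $\ell\in L$ with inputs in $\mathcal B$ has a dip $(Z,X,Y)$ with $Z\cap\mathcal H=X\cap\mathcal H\neq Y\cap\mathcal H$. If they differ, they differ on Horn programs. In particular:*

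- *They coincide if all critical atoms of these literals belong to $\mathcal H$.*
- *They differ if one such literal $\ell$ has a critical atom outside $\mathcal H$ and $\mathcal H\not\subseteq\mathit{in}(\ell)$.*

Thus Redl's proposition is valid whenever $\mathcal B\subseteq\mathcal H$, which includes strong and uniform equivalence. His criterion for persistent inconsistency is valid as well. The proof of Theorem 1 shows that some context makes $P$ consistent iff $P$ has an $\mathcal H$-total model, whatever the library.

## 4 A Tight Lower Bound for Inlining

Redl's encoding puts every input of an external atom into a rule head. We now determine which inputs can be kept out of heads by any encoding.

**Definition 3.** Let $\ell$ be an external literal, $h\notin\mathit{in}(\ell)$, and $V=\mathit{in}(\ell)\cup\{h\}$. A *context-independent inlining* of $h\leftarrow\ell$ is an ordinary program $T$ such that, for every Horn program $P$ over $V$,
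$$\{W\cap V\mid W\in\mathcal{AS}(P\cup T)\}=\mathcal{AS}(P\cup\{h\leftarrow\ell\}).$$

The definition is deliberately weak. The program $T$ may have any size and any number of auxiliary atoms, and it need not preserve the number of answer sets.

For the upper bound, let $\mathcal S$ be a complete family of support sets for $\ell$, and let $C$ be a set that contains its critical atoms. Take three new atoms $x,y,\bar y$ and define
$$
\begin{aligned}
T_\ell={}&\{\,y\leftarrow S^+,\ \mathit{not}\ S^-\mid S\in\mathcal S\,\}&&(1)\\
\cup{}&\{\,\bar y\leftarrow \mathit{not}\ y\,\}&&(2)\\
\cup{}&\{\,x\vee\textstyle\bigvee(S^-\cap C)\leftarrow S^+,\ \mathit{not}\ \bar y\mid S\in\mathcal S\,\}.&&(3)
\end{aligned}
$$
Here $\mathit{not}\ S^-$ negates each atom of $S^-$. Rules (1) and (2) record the value of $\ell$ under the candidate answer set. If that value is true, rules (3) evaluate $\ell$ under the smaller assignments.

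**Theorem 3.**

1. *Every context-independent inlining of $h\leftarrow\ell$ has every critical atom of $\ell$ in a rule head.*
2. *Let $P$ be a program in which $x,y,\bar y$ do not occur, not even as inputs. Let $P'$ be $T_\ell$ together with the result of replacing the body literal $\ell$ by $x$ in $P$. Then deleting $x,y,\bar y$ is a bijection from $\mathcal{AS}(P')$ to $\mathcal{AS}(P)$.*

If $C$ is exactly the set of critical atoms, the two parts match. In particular, an inlining that only reads its inputs exists iff $\ell$ is convex, so no other copying scheme can rescue the renaming lemma.

The encoding is linear in the size of $\mathcal S$, and one may take $C=\mathit{in}(\ell)$ if the critical atoms are unknown. Iterating it inlines $m$ literals with $3m$ auxiliary atoms. This also removes the quadratic number of auxiliary atoms noted in Redl's outlook.

## 5 Classifying Libraries

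We now ask how many equivalence notions there are. Write $L\sqsubseteq L'$ if $P\equiv^{L'}_{\langle\mathcal H,\mathcal B\rangle}Q$ implies $P\equiv^{L}_{\langle\mathcal H,\mathcal B\rangle}Q$ for all $\mathcal H,\mathcal B,P,Q$. Two libraries are *equally strong* if this holds in both directions.

**Definition 4.** A library is *generic* if it is closed under renaming by permutations of the set of atoms. It is *closed under fixing inputs* if setting some inputs of a member to true or false yields a member on the remaining inputs. Its *rank* is the least number of inputs of a non-convex member, or $\infty$ if there is none.

For $K\subseteq\{0,\dots,n\}$, the generic library $\mathrm{Count}(n,K)$ contains, for each set $A$ of $n$ atoms, the cardinality atom that is true under $Y$ iff $|Y\cap A|\in K$.

The *profile* of a triple $(Z,X,Y)$ in $\mathcal B$ is
$$\bigl(|Z\cap\mathcal B|,\ |(X\setminus Z)\cap\mathcal B|,\ |(Y\setminus X)\cap\mathcal B|,\ |\mathcal B\setminus Y|\bigr).$$
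Let $D(L)\subseteq\mathbb N^4$ be the set of profiles of dips of literals $\ell\in L$, taken in all finite sets $\mathcal B\supseteq\mathit{in}(\ell)$. For example, $D(\mathrm{Count}(n,K))$ is the upward closure of
$$\{(s,\ t-s,\ u-t,\ n-u)\mid 0\le s<t<u\le n,\ \ s,u\in K,\ \ t\notin K\}.\qquad(4)$$

**Lemma 3.** *Let $L$ be generic. Then $D(L)$ is upward closed. For the order belonging to $\equiv^L_{\langle\mathcal H,\mathcal B\rangle}$, we have $X\preceq_YZ$ iff $X\cap\mathcal H\subseteq Z$, $Z\cap\mathcal B\subseteq X$, and the profile of $(Z,X,Y)$ in $\mathcal B$ is not in $D(L)$.*

**Theorem 4.** *Let $L$ and $L'$ be generic.*

1. *$L\sqsubseteq L'$ iff $D(L)\subseteq D(L')$.*
2. *$L$ is equally strong as a finite union of libraries $\mathrm{Count}(n,K)$.*
3. *Suppose $L$ is also closed under fixing inputs and has rank $r$. Then $L$ is equally strong as $\mathrm{Count}(r,\{0,r\})$, or as the empty library if $r=\infty$. Every $r\ge2$ occurs, and these libraries form the strict chain*
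$$\emptyset\ \sqsubset\ \cdots\ \sqsubset\ \mathrm{Count}(4,\{0,4\})\ \sqsubset\ \mathrm{Count}(3,\{0,3\})\ \sqsubset\ \mathrm{Count}(2,\{0,2\}).$$
*Its last member is equally strong as the library of all external literals.*

Parts 1 and 2, together with (4), describe all notions induced by generic libraries and all inclusions between them. No computability assumption on $L$ is needed. Part 3 shows that Woltran's and Redl's relations are the two ends of an infinite hierarchy.

**Expanding the Alphabets.** For ordinary contexts, adding fresh atoms to $\mathcal H$ and $\mathcal B$ does not affect equivalence (Redl 2018, Section 5.2). For libraries it can. With enough fresh atoms, one non-convex source can replace all sources, and the number needed is known exactly.

**Theorem 5.** *Let $L$ be generic with finite rank $r$. Let $F$ be a finite set of atoms outside $\mathcal H\cup\mathcal B$ that occur in neither $P$ nor $Q$, not even as inputs. If $|F|\ge r-2$, then*
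$$P\equiv^L_{\langle\mathcal H\cup F,\ \mathcal B\cup F\rangle}Q\quad\text{iff}\quad P\equiv^e_{\langle\mathcal H,\mathcal B\rangle}Q .$$
*If $|F|<r-2$, this fails for the programs and alphabets of Example 1.*

## 6 Complexity

For ordinary contexts, equivalence is $\Pi^p_2$-complete and small distinguishing contexts exist (Woltran 2008). Both properties survive for generic libraries, but not in general. In the following problem the library is fixed, and $P,Q,\mathcal H,\mathcal B$ form the input.

**Theorem 6.**

1. *For every generic $L$, deciding $P\equiv^L_{\langle\mathcal H,\mathcal B\rangle}Q$ is $\Pi^p_2$-complete for ordinary programs and coNP-complete for normal programs. Inequivalent programs are distinguished by a context whose number of rules is polynomial in $|\mathcal H|+|\mathcal B|$.*
2. *There is a library $L_*$, evaluable in polynomial time, for which the problem is $\Pi^p_3$-complete for ordinary programs. Hardness holds for Horn programs and $|\mathcal H|=1$.*
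3. *For $L_*$ and every $k\geq1$, there are inequivalent Horn programs with $O(k)$ rules, where $|\mathcal H|=1$ and $|\mathcal B|=O(k^3)$, such that every distinguishing context contains $2^k$ different external atoms.*

The additional quantifier comes from the order itself. To refute $X\preceq_YZ$, one has to find a permitted literal that separates $X$ from $Z$.

## 7 Discussion and Conclusion

**Related Work.** The closest results are those of Woltran (2008) and Redl (2018). The proof of Theorem 1 follows Woltran's argument, with his order replaced by Definition 1. Fink (2011) extends head-body equivalence to propositional theories by restricting atoms according to the polarity of their occurrences. Critical atoms can be seen as a semantic counterpart of that restriction. Truszczyński (2010) characterizes strong equivalence under the FLP-semantics.

Pearce and Valverde (2004) found that varying the logical form of contexts yields only ordinary, uniform and strong equivalence. Theorem 4 shows that varying the sources yields infinitely many notions once the head and body alphabets are separate. Complexity above the second level is known when answer sets are compared after projection (Eiter et al. 2005). Theorem 6 uses no projection.

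Convexity is a familiar dividing line. Liu and Truszczyński (2006) study strong and uniform equivalence for convex constraints, and Alviano and Faber (2013) show that non-convex atoms raise the complexity of reasoning. The program $Q\cup R$ of Example 1 is also known. Written with a sum aggregate, it is Example 5 of Alviano et al. (2015), where it refutes a naive treatment of negative weights. Our separation therefore already applies to contexts with standard aggregates.

The encodings of Alviano et al. and of Redl put inputs into heads, and Theorem 3 shows how far this is unavoidable. Moving atoms into heads as in rules (3) is related to the elimination of nested implications by Cabalar et al. (2005). The point of our encoding is that moving the critical atoms suffices.

**Conclusion and Outlook.** Critical inputs determine what an inlining must put into rule heads, and they explain when external atoms strengthen a context. For generic libraries, finitely many cardinality atoms capture all of this additional power.

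Genericity refers to all permutations of ground atoms. Sources that use the argument structure of their inputs, such as graph properties, need not be generic. Theorems 1–3 apply to them, but classifying the notions they induce remains open. We have also not treated non-ground contexts.

## Appendix A Proofs

**Proof of Theorem 1.** We use $f(P\cup R)^Y=fP^Y\cup fR^Y$ and two observations about an $\langle\mathcal H,E\rangle$-context $R$.

First, every answer set $Y$ of $P\cup R$ is $\mathcal H$-total for $P$. Indeed, any $X\subseteq Y$ with $X\cap\mathcal H=Y\cap\mathcal H$ satisfies $fR^Y$ by (F1). Conversely, an $\mathcal H$-total model $Y$ of $P$ becomes an answer set when $Y\cap\mathcal H$ is added as facts.

Second, if $X\models fR^Y$ and $X\preceq_YZ$, then $Z\models fR^Y$. For suppose $Z$ satisfies the body of a rule in $fR^Y$. Since $Y$ also satisfies it, so does $X$. Hence a head atom lies in $X\cap\mathcal H\subseteq Z$.

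($\Leftarrow$) Let $Y\in\mathcal{AS}(P\cup R)$. Then $Y$ is $\mathcal H$-total for both programs, so $Y\models Q\cup R$. Suppose some $X\in M_Q(Y)$ satisfies $fR^Y$. By condition 2 and the second observation, so does some $Z\in M_P(Y)$, a contradiction. Hence $Y\in\mathcal{AS}(Q\cup R)$. The other inclusion is symmetric.

($\Rightarrow$) If condition 1 fails, the first observation gives a set of facts that distinguishes the programs. Otherwise assume, by symmetry, that $Y$ is $\mathcal H$-total for both and that some $X\in M_Q(Y)$ lies below no member of $M_P(Y)$. For each $Z\in M_P(Y)$ with $X\cap\mathcal H\subseteq Z$, choose $\ell_Z\in E$ that is true under $Y$ and $Z$ and false under $X$. Let
$$R=\{a\leftarrow\ \mid a\in X\cap\mathcal H\}\ \cup\ \{a\leftarrow\ell_Z\mid a\in Y\cap\mathcal H,\ Z\text{ as above}\}.$$
Then $Y\models R$, $fR^Y=R$ and $X\models R$, so $Y\notin\mathcal{AS}(Q\cup R)$. A set $Z\in M_P(Y)$ that satisfies $R$ would contain $X\cap\mathcal H$. By the rules with body $\ell_Z$ it would then contain $Y\cap\mathcal H$, contradicting totality. Hence $Y\in\mathcal{AS}(P\cup R)$. ∎

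**Proof of Corollary 1.** The positive ordinary literals impose $Z\cap\mathcal B\subseteq X$. The negated ones impose nothing, because $X\subseteq Y$.

(a) If $X$ agrees on $\mathcal I$ with $Y$ or with $Z$, no literal with inputs in $\mathcal I$ can violate Definition 1. Otherwise it is violated by the literal that is false exactly under the assignments that agree with $X$ on $\mathcal I$.

(b) The identity on a single atom is monotone, so $Z\cap\mathcal I\subseteq X$ is necessary. It is sufficient by convexity, since then $Z\cap\mathcal I\subseteq X\cap\mathcal I\subseteq Y\cap\mathcal I$. ∎

**Proof of Lemma 1.** Add the atoms of $X\setminus Z$ to $Z$ one at a time. The first atom whose addition makes $\ell$ false is critical, with the same $Y$. ∎

**Proof of Lemma 2.** Let
$$
\begin{aligned}
P={}&\{z\leftarrow\ \mid z\in Z\}\cup\{u\leftarrow v\mid u,v\in X\setminus Z\}\\
&\cup\{u\leftarrow v\mid u\in Y,\ v\in Y\setminus X\}\cup\{\leftarrow c\mid c\in\mathcal H\setminus Y\},\\
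Q={}&P\cup\{u\leftarrow v\mid u\in Y,\ v\in X\setminus Z\}.
\end{aligned}
$$
The models within $Y$ are as claimed. For a Horn program, a subset of $W$ satisfies the reduct with respect to $W$ iff it satisfies the program.

Every $\mathcal H$-total model is a subset of $Y\cup\mathcal H$, and so of $Y$ by the constraints. The model $X$ of $P$ is not $\mathcal H$-total because of $Z$. Hence both programs have exactly the $\mathcal H$-total models $Z$ and $Y$. Moreover, $M_P(Z)=M_Q(Z)=\emptyset$, $M_P(Y)=\{Z,X\}$ and $M_Q(Y)=\{Z\}$. By Theorem 1, the programs are equivalent iff $X\preceq_YZ$. Since $X\cap\mathcal H\subseteq Z$, this says that $(Z,X,Y)$ is not a dip of any literal in $E$. ∎

**Proof of Theorem 2.** Suppose such a dip exists. Ordinary literals have no dips, so the programs of Lemma 2 separate the two relations.

Conversely, suppose $P\equiv_{\langle\mathcal H,\mathcal B\rangle}Q$ but $P\not\equiv^L_{\langle\mathcal H,\mathcal B\rangle}Q$. By Theorem 1 and symmetry, there are an $\mathcal H$-total $Y$, a set $X\in M_P(Y)$ and a set $Z\in M_Q(Y)$ with the following properties. We have $X\cap\mathcal H\subseteq Z$ and $Z\cap\mathcal B\subseteq X$, and some $\ell\in L$ with inputs in $\mathcal B$ is true under $Y$ and $Z$ but false under $X$. The set $Z'=X\cap Z$ agrees with $Z$ on $\mathcal B$ and with $X$ on $\mathcal H$. Totality gives $X\cap\mathcal H\ne Y\cap\mathcal H$. Thus $(Z',X,Y)$ is a dip of the stated kind.

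The first special case follows from Lemma 1. For the second, take a dip $(Z,Z\cup\{a\},Y)$ within $\mathit{in}(\ell)$ with $a\notin\mathcal H$, and add an atom of $\mathcal H\setminus\mathit{in}(\ell)$ to $Y$. ∎

**Proof of Theorem 3.**

*Part 1.* Let $a$ be critical. Take a dip with $X=Z\cup\{a\}$ within $\mathit{in}(\ell)$, and add $h$ to its largest set to obtain $(Z,X,Y)$. Let $P,Q$ be the programs of Lemma 2 for $\mathcal H=\{h\}$. The rule $h\leftarrow\ell$ is violated by $Z$ and satisfied by $X$, and its body is true under $Y$. So $Y$ is an answer set of $Q\cup\{h\leftarrow\ell\}$ but not of $P\cup\{h\leftarrow\ell\}$.

Suppose $T$ is a context-independent inlining with $a\notin H(T)$. There is a $W\in\mathcal{AS}(Q\cup T)$ with $W\cap V=Y$. It is a model of $P\cup T$ but cannot be an answer set of it. Hence there is a $W'\in M_{P\cup T}(W)$, and $W'\cap V$ is one of $Z,X,Y$. If it is $Z$ or $Y$, then $W'\in M_{Q\cup T}(W)$. If it is $X$, then $W'\setminus\{a\}\in M_{Q\cup T}(W)$ by (F2). Both cases contradict the choice of $W$.

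*Part 2.* For an assignment $Y$ without the new atoms, let $Y^*=Y\cup\{x,y\}$ if $Y\models\ell$, and $Y^*=Y\cup\{\bar y\}$ otherwise.

Let $W\in\mathcal{AS}(P')$, and let $Y$ be $W$ without the new atoms. By (F1) and rules (1) and (2), $y\in W$ iff $Y\models\ell$, and $\bar y\in W$ iff $y\notin W$. By (F1), $x\in W$ implies $\bar y\notin W$. If $Y\models\ell$, then rule (3) for a support set that matches $Y$ forces $x$. Hence $W=Y^*$.

Always $Y^*\models T_\ell$, and $Y^*\models P'$ iff $Y\models P$. Also, a rule of $P$ belongs to $fP^Y$ iff its rewritten form belongs to $fP'^{Y^*}$. It remains to show, for $Y\models P$, that $M_P(Y)$ is empty iff $M_{P'}(Y^*)$ is.

If $Y\not\models\ell$, then $fT_\ell^{Y^*}$ is rule (2), and no rule with $\ell$ in its body is in $fP^Y$. So $M_{P'}(Y^*)=\{X\cup\{\bar y\}\mid X\in M_P(Y)\}$.

Now let $Y\models\ell$ and $X\subseteq Y$. We make two claims.

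- (a) If $X\models\ell$, then every model $W\subseteq Y^*$ of $fT_\ell^{Y^*}$ with $W\cap Y=X$ contains $x$. To see this, take $S$ matching $X$. Its rule (3) is in the reduct, its body is true under $W$, and $S^-\cap X=\emptyset$.
- (b) If $X\not\models\ell$, then $X\cup\{y\}\models fT_\ell^{Y^*}$. Otherwise some rule (3) is violated, so $S^+\subseteq X$ and $S^-\cap C\cap X=\emptyset$. Then $S$ matches $Z=X\setminus S^-$. Thus $(Z,X,Y)$ is a dip with no critical atom in $X\setminus Z$, contradicting Lemma 1.

Let $X\in M_P(Y)$. If $X\models\ell$, then $X\cup\{x,y\}\in M_{P'}(Y^*)$. Otherwise $X\cup\{y\}\in M_{P'}(Y^*)$ by (b).

Conversely, let $W\in M_{P'}(Y^*)$ and $X=W\cap Y$. If $X=Y$, then (a) and rules (1) would give $W=Y^*$, so $X\subsetneq Y$. Whenever $X$ satisfies the body of a rule in $fP^Y$, claim (a) shows that $W$ satisfies its rewritten body. Hence $X$ contains an atom of its head, and $X\in M_P(Y)$. ∎

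**Proof of Lemma 3.** An atom outside $\mathcal B$ is not an input of a literal with inputs in $\mathcal B$. Adding it to $\mathcal B$ and placing it in any of the four parts therefore preserves a dip. So $D(L)$ is upward closed.

Assume $Z\cap\mathcal B\subseteq X$. A literal with inputs in $\mathcal B$ violates Definition 1 iff $(Z\cap\mathcal B,X\cap\mathcal B,Y\cap\mathcal B)$ is one of its dips. Any two nested triples with the same profile, together with the sets in which the profiles are taken, are related by a permutation of the atoms. Since $L$ is generic, a violating literal exists in $L$ iff the profile is in $D(L)$. ∎

**Proof of Theorem 4.**

*Part 1.* If $D(L)\subseteq D(L')$, then by Lemma 3 the order for $L'$ is contained in the order for $L$, and Theorem 1 gives $L\sqsubseteq L'$.

Otherwise choose $Z\subsetneq X\subsetneq Y\subseteq\mathcal B$ with profile in $D(L)\setminus D(L')$. Let $\mathcal H=\{h\}$ for some $h\notin\mathcal B$. Lemma 2, applied to $(Z,X,Y\cup\{h\})$, gives programs that are equivalent for $L'$ but not for $L$.

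*Part 2.* By Dickson's lemma (Dickson 1913), every subset of $\mathbb N^4$ has finitely many minimal elements. For each minimal element $d$ of $D(L)$, choose $\ell\in L$, a set $\mathcal B\supseteq\mathit{in}(\ell)$, and a dip of $\ell$ within $\mathcal B$ with profile $d$. Extend the dip to a maximal chain
$$\emptyset=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_n=\mathcal B,$$
and let $K=\{t\mid C_t\models\ell\}$. Then $d$ belongs to the set (4). Each element of (4) is the profile of a dip $(C_s,C_t,C_u)$ of $\ell$. Hence
$$d\in D(\mathrm{Count}(n,K))\subseteq D(L).$$
The union of these finitely many libraries has the same set of profiles as $L$, and part 1 applies.

*Part 3.* If $r=\infty$, then $D(L)=\emptyset$. Otherwise let
$$D_r=\{(p,j,i,q)\mid j\ge1,\ i\ge1,\ j+i\ge r\}.$$
By (4), $D_r=D(\mathrm{Count}(r,\{0,r\}))$. We show that $D(L)=D_r$.

Let $(Z,X,Y)$ be a dip of some $\ell\in L$ within $\mathit{in}(\ell)$. Fixing $Z$ to true and $\mathit{in}(\ell)\setminus Y$ to false gives a non-convex member with $|Y\setminus Z|$ inputs. So $|Y\setminus Z|\ge r$, which proves $D(L)\subseteq D_r$.

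Now take a non-convex member with $r$ inputs. By the previous paragraph, a dip within its inputs has the form $(\emptyset,X,\mathit{in}(\ell))$. Extend it to a maximal chain $C_0,\dots,C_r$. If $\ell$ were true under $C_t$ for some $0<t<r$, then $(\emptyset,X,C_t)$ or $(C_t,X,\mathit{in}(\ell))$ would be a dip spanning fewer than $r$ atoms. Hence $(0,t,r-t,0)\in D(L)$ for all $0<t<r$, and upward closure gives $D_r\subseteq D(L)$.

Fixing at least one input of a member of $\mathrm{Count}(r,\{0,r\})$ leaves a constant, a conjunction of atoms, or a conjunction of negated atoms. These are convex, so the closure of this library has rank $r$. Finally, $D_{r+1}\subsetneq D_r$, and $D_2$ contains the profile of every dip. ∎

**Proof of Theorem 5.** Let $\mathcal H'=\mathcal H\cup F$ and $\mathcal B'=\mathcal B\cup F$. Let $Y\cap F=\emptyset$ and $C\subseteq F$. Then $Y\cup C$ is $\mathcal H'$-total for $P$ iff $Y$ is $\mathcal H$-total for $P$. In that case
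$$M_P(Y\cup C)=\{X\cup G\mid X\in M_P(Y),\ G\subseteq C\}\ \cup\ \{Y\cup G\mid G\subsetneq C\}.$$
The same holds for $Q$.

($\Leftarrow$) We show $P\equiv^e_{\langle\mathcal H',\mathcal B'\rangle}Q$ using Corollary 1(a), which suffices. The sets $Y\cup G$ occur for both programs. For $X\in M_P(Y)$, choose $Z\in M_Q(Y)$ with $X\cap\mathcal H\subseteq Z$ and $X\cap\mathcal B\in\{Y\cap\mathcal B,Z\cap\mathcal B\}$. If $X\cap\mathcal B=Z\cap\mathcal B$ or $G=C$, then $X\cup G$ lies below $Z\cup G$. Otherwise it lies below $Y\cup G$. The other direction is symmetric.

($\Rightarrow$) Suppose $P\not\equiv^e_{\langle\mathcal H,\mathcal B\rangle}Q$. We may assume $P\equiv_{\langle\mathcal H,\mathcal B\rangle}Q$, since otherwise an ordinary context already distinguishes the programs. By symmetry, there are an $\mathcal H$-total $Y$ and an $X\in M_P(Y)$ that lies below no member of $M_Q(Y)$ in the order of Corollary 1(a) with $\mathcal I=\mathcal B$. It does lie below a member in Woltran's order, so $X\cap\mathcal B\neq Y\cap\mathcal B$.

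By Lemma 1, a non-convex literal with $r$ inputs gives some $(p,1,i,q)\in D(L)$ with $p+1+i+q=r$. Since $|F|\ge r-2$, we can choose $G\subseteq C\subseteq F$ with $|G|=p$, $|C\setminus G|=i-1$ and $|F\setminus C|\ge q$.

Suppose $X\cup G$ lies below $Z\cup G'\in M_Q(Y\cup C)$ in the order for $L$, $\mathcal H'$ and $\mathcal B'$, where $Z\subseteq Y$ and $G'\subseteq C$. Then $G'=G$, $X\cap\mathcal H\subseteq Z$ and $Z\cap\mathcal B\subseteq X$. It follows that $Z\ne Y$, so $Z\in M_Q(Y)$. By the choice of $X$, we have $Z\cap\mathcal B\neq X\cap\mathcal B$. The profile of $(Z\cup G,X\cup G,Y\cup C)$ in $\mathcal B'$ is therefore at least $(p,1,i,q)$, contradicting Lemma 3. By Theorem 1, the programs are not equivalent for $L$.

Finally, let $|F|<r-2$ in Example 1. Then $|\mathcal B'|<r$, so all permitted literals are convex. The programs are equivalent for ordinary contexts because $a\notin\mathcal H'$, and hence for $L$ by Theorem 2. They are not $\equiv^e_{\langle\mathcal H,\mathcal B\rangle}$-equivalent. ∎

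**Proof of Theorem 6.**

*Part 1.* For $\mathcal H=\emptyset$, Theorem 1 reduces to $\mathcal{AS}(P)=\mathcal{AS}(Q)$. Deciding this is $\Pi^p_2$-hard for ordinary programs and coNP-hard for normal programs (Eiter et al. 2007).

Since $D(L)$ has finitely many minimal elements, Lemma 3 makes $\preceq_Y$ decidable in polynomial time. To refute equivalence, guess $Y\subseteq\mathcal H\cup H(P)\cup H(Q)$ and $X\subseteq Y$. Totality of $Y$ and the nonexistence of a suitable $Z$ are coNP queries. This gives membership in $\Pi^p_2$.

For normal programs, the subsets of $Y$ that satisfy the reduct are the models of a Horn formula. Properness of a subset is enforced by trying each atom to be omitted. So totality is decidable in polynomial time. Let $c$ exceed all entries of the minimal elements of $D(L)$. Membership in $D(L)$ depends only on the entries of a profile truncated at $c$. Given $X$ and $Y$, the truncated profile for $Z$ is fixed by one of the following:

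- the set $Z\cap\mathcal B$, if it has fewer than $c$ atoms;
- the set $(X\setminus Z)\cap\mathcal B$, if it has fewer than $c$ atoms;
- $c$ atoms from each of these two sets.

There are polynomially many choices. Each choice, like the conditions $X\cap\mathcal H\subseteq Z$ and $Z\cap\mathcal B\subseteq X$, adds only unit clauses. The existence of $Z$ thus reduces to polynomially many Horn satisfiability tests, which gives membership in coNP.

For the size of contexts, choose one literal of $L$ for each minimal element of $D(L)$. Their renamings form a sublibrary that is equally strong as $L$. It has polynomially many distinct truth tables with inputs in $\mathcal B$. The contexts in the proof of Theorem 1 use only facts and rules $a\leftarrow\ell$ with $a\in\mathcal H$, so they have polynomially many rules.

*Part 2.* For each $k\ge1$ we take a set $A_k$ of atoms, with different $A_k$ disjoint. It consists of

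- atoms $u_i^0,u_i^1,v_i^0,v_i^1$ for $1\le i\le k$,
- atoms $d$ and $h$, and
- an atom $c_\gamma$ for every clause $\gamma$ of at most three literals over Boolean variables $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k,\omega_1,\dots,\omega_k$.

An assignment $W$ determines the formula $\varphi_W=\bigwedge_{c_\gamma\in W}\gamma$. It *encodes* $\alpha\in\{0,1\}^k$ if its $u$-atoms are exactly the $u_i^{\alpha_i}$. It encodes $\beta$ in the same way by its $v$-atoms.

For $\omega\in\{0,1\}^k$, let $e_{k,\omega}$ have inputs $A_k$. It is false under $W$ iff $h\notin W$, $W$ encodes some $\alpha$, and one of the following holds:

- (i) $d\in W$, and $W$ contains all $v$-atoms;
- (ii) $d\notin W$, $W$ encodes some $\beta$, and $\varphi_W(\alpha,\beta,\omega)$ is false.

Let $L_*$ consist of all $e_{k,\omega}$ and their negations. These can be evaluated in polynomial time.

A permitted literal has $k\le|\mathcal B|$, so $\preceq_Y$ is in coNP. By Theorem 1, inequivalence is then in $\Sigma^p_3$.

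For hardness, let $\varphi$ be a 3-CNF over the variables above. Deciding $\forall\alpha\exists\beta\forall\omega\,\neg\varphi$ is $\Pi^p_3$-complete (Stockmeyer 1976). Let $C=\{c_\gamma\mid\gamma\text{ is a clause of }\varphi\}$, and let $U$ consist of $d$ and all $u$- and $v$-atoms. Put $\mathcal H=\{h\}$, $\mathcal B=A_k$, and
$$P=\{c\leftarrow\ \mid c\in C\}\cup\{b\leftarrow h\mid b\in U\},\qquad Q=P\cup\{h\leftarrow d\}.$$
Both programs have exactly the $\mathcal H$-total models $C$ and $Y=C\cup U\cup\{h\}$. We have $M_P(C)=M_Q(C)=\emptyset$ and
$$M_P(Y)=\{C\cup S\mid S\subseteq U\},\qquad M_Q(Y)=\{C\cup S\mid S\subseteq U\setminus\{d\}\}.$$
All $e_{k,\omega}$ are true under $Y$, so their negations play no role in $\preceq_Y$. Since $M_Q(Y)\subseteq M_P(Y)$, only the sets $X\in M_P(Y)$ with $d\in X$ need to be considered.

Let $X_\alpha$ be the member of $M_P(Y)$ that encodes $\alpha$ and satisfies (i). If $X$ is not of this form, all $e_{k,\omega}$ are true under $X$, so $X\preceq_YX\setminus\{d\}$. Under $X_\alpha$, all $e_{k,\omega}$ are false. Hence $X_\alpha\preceq_YZ$ holds for $Z\in M_Q(Y)$ iff $Z\subseteq X_\alpha$ and all $e_{k,\omega}$ are false under $Z$. This means that $Z$ encodes $\alpha$ and some $\beta$ for which $\varphi(\alpha,\beta,\omega)$ is false for all $\omega$. By Theorem 1, $P$ and $Q$ are equivalent iff $\forall\alpha\exists\beta\forall\omega\,\neg\varphi$.

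*Part 3.* Apply the construction to $\varphi=\bigwedge_i(\beta_i\leftrightarrow\omega_i)$. The programs have $O(k)$ rules and are inequivalent, since $\omega=\beta$ satisfies $\varphi$.

Suppose a context $R$ does not contain $e_{k,\beta}$ for some $\beta\in\{0,1\}^k$. Let $E$ consist of the ordinary literals over $\mathcal B$ and the external literals of $R$. For each $\alpha$, let $Z_\alpha\in M_Q(Y)$ encode $\alpha$ and $\beta$. Among the atoms $e_{k,\omega}$, only $e_{k,\beta}$ is true under $Z_\alpha$. So $X_\alpha\preceq_YZ_\alpha$ in the order for $E$, and the other members of $M_P(Y)$ are handled as in part 2. Theorem 1 gives $P\equiv_{\mathcal H,E}Q$, so $R$ does not distinguish the programs. Every distinguishing context therefore contains all $2^k$ atoms $e_{k,\omega}$. ∎
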